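# UNIVERSAL STRONG CONSISTENCY OF THE MAXIMUM ENTROPY DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Among the densities on the circle whose first $\nu$ Fourier coefficients agree with those of a sample of size $N$, let $f_N^*$ have the largest entropy. It is also the maximum likelihood estimator when the log-density is modelled as a trigonometric polynomial of degree $\nu$. We prove that if $\nu\to\infty$ and $\nu/N\to0$, then $\int|f_N^*-f|\to0$ a.s. for *every* density $f$. The density need not be smooth, bounded, positive or of finite entropy, and $\nu$ may depend on the sample. For nonrandom $\nu$ the second condition is necessary, and so is the first unless $\log f$ is a trigonometric polynomial. The proof also shows that the maximum entropy solutions of the trigonometric and Hausdorff moment problems converge in $L_1$ for every density. A similar result holds on the line, for power moments taken over an interval whose length is $o(\nu)$ and whose probability tends to one.

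*AMS subject classifications.* Primary 62G07, 60F15; Secondary 42A70, 44A60, 30E05.

*Key words and phrases.* Density estimation, strong consistency, maximum entropy, exponential families, moment problem, Fourier series.

**1. Introduction.** This paper concerns density estimators that are computed from a few sample averages and are themselves densities. Winter [13] established a rate of strong consistency for one of them, the Fejér estimator $\tilde f_N$, which achieves nonnegativity by damping the sample Fourier coefficients. One may instead keep the coefficients as they are and choose the density of largest entropy that reproduces them. This leads to the exponential series estimator of Crain [6] and of Barron and Sheu [2].

The theory of that estimator has required regularity of the unknown density $f$. Barron and Sheu obtain optimal rates in probability when $\log f$ lies in a Sobolev space, with $\nu^2/N\to0$ in the trigonometric case and $\nu^3/N\to0$ in the polynomial case. Even with exact moments, the $L_1$ convergence theorem of Borwein and Lewis [3] assumes that $f$ has finite entropy; see also [4] and [12]. For Burg's entropy $\int\log f$, convergence in $L_1$ from exact moments is known when $f>0$ a.e. [11]. By contrast, kernel estimators are strongly consistent in $L_1$ for all densities, under necessary and sufficient conditions on the bandwidth (Devroye [7]).

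We prove such a theorem for the maximum entropy estimator. The difficulty is that the fitted log-density may have very high and narrow peaks, and that a polynomial cannot be altered near its peaks without being altered everywhere. Section 2 shows that the peaks can nevertheless be cut off while the likelihood equations remain nearly true, with an error bound that does not involve the degree. Section 3 contains the main result and its converse. Section 4 treats densities on the line.

Our notation is as follows. $\mathbf T=\mathbf R/2\pi\mathbf Z$, and functions and measures on $\mathbf T$ are identified with periodic ones on $\mathbf R$. The $X_k$ are i.i.d. with density $f$, and $\mu_N$ is the empirical measure of $X_1,\dots,X_N$. The real trigonometric polynomials of degree at most $n$ form the space $\mathscr T_n$. The measure $m$ on $\mathbf T$ is either $dx$ or $|\sin x|\,dx$; the second choice is needed only for power moments. For finite measures, or densities, put
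$$d_n(\mu,\mu')=\sup\{|\mu(A)-\mu'(A)|: A\text{ a union of at most }n\text{ intervals}\}.$$
We write $z=x+iy$, $B(z,t)$ for a disc, $dA$ for area, and $\operatorname{av}_B$ for the area average over $B$. In Section 2 and in (3.1), $C$ and $c$ are positive *absolute* constants whose values may change.

We say that $S\in\mathscr T_n$ *fits* a probability measure $\mu$ on $\mathbf T$ if
$$\int Pe^S\,dm=\int P\,d\mu\qquad\text{for all }P\in\mathscr T_n.\tag{1.1}$$
If the support of $\mu$ has more than $n$ points, exactly one $S$ fits $\mu$. Indeed, $\int e^Sdm-\int S\,d\mu$ is strictly convex on $\mathscr T_n$. It tends to infinity along every ray, because a nonzero $P\le0$ in $\mathscr T_n$ has at most $n$ zeros. Its minimizer is characterized by (1.1). If $h\,dm$ satisfies the same moment equations as $e^Sdm$, then
$$\int h\log h\,dm-\int Se^S\,dm=\int h\log(he^{-S})\,dm\ge0,$$
so $e^S$ has the largest entropy.

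For $1\le\nu<N$ and $dm=dx$, our estimator is
$$f_N^*=e^S,\qquad\text{where }S\in\mathscr T_\nu\text{ fits }\mu_N.\tag{1.2}$$
It depends on the same $2\nu+1$ averages as $\tilde f_N=K_\nu*\mu_N$, where $K_\nu$ is the Fejér kernel. In fact
$$\tilde f_N=K_\nu*f_N^*.\tag{1.3}$$

**2. Truncation of the log-density.** We begin with a lemma which says that if $u+v$ is bounded above and $v$ is large somewhere, then $u$ is small. Estimates of this kind go back to Domar [9]. We use the following standard fact ([10], Theorem 4.1): if $v\ge0$ is Lipschitz and subharmonic near the closure of $B(0,2)$, then for every $p>0$
$$\sup_{B(0,1)}v\le C_p\Big(\int_{B(0,2)}v^p\,dA\Big)^{1/p}.\tag{2.1}$$

(2.2) LEMMA. *Let $v\ge0$ be locally Lipschitz and subharmonic in $B(0,8)$, with $v(\bar z)=v(z)$, and put $V=\sup_{B(0,1)}v$. Let $u$ be subharmonic in the upper half of $B(0,8)$, and suppose $u+v\le3\log(8/y)$ there. Then*
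$$u(z)\le C+3\log(1/y)-cyV\qquad(|z|\le1,\ y>0).$$

PROOF. We may assume $u\not\equiv-\infty$. Put $h=3\log(8/y)-u\ge v$. For $|z|\le4$ and $y>0$, let $\Delta_z=B(z,y/8)$ and $H(z)=1+\operatorname{av}_{\Delta_z}h$.

On $B(z,y/2)$ the function $3\log(16/y)-u$, with $y$ held fixed, is nonnegative and superharmonic, and it differs from $h$ by at most $3\log3$. If $z'\in\Delta_z$, then $\Delta_z\subset B(z',y/4)\subset B(z,y/2)$. The mean value inequality therefore gives
$$H(z)\le C\big(1+\inf\nolimits_{\Delta_z}h\big).\tag{2.3}$$
In particular $H(z)$ and $H(z')$ are comparable when $|z-z'|\le y/16$. Any $z$ in the upper half of $B(0,2)$ can be joined to $2i$ by $O(1+|\log y|)$ such steps. Hence $H(z)\le Cy^{-\kappa}H(2i)$ for an absolute $\kappa>0$.

Cover the half-disc by discs $\Delta_z$ with bounded overlap. This gives $\int_{B(0,2)}|y|^\kappa v\,dA\le CH(2i)$. By Hölder's inequality and (2.1) with $p=1/(\kappa+2)$, we get $V\le CH(2i)$. By (2.3), $u\le C-cV$ on $\Delta_{2i}$.

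Now fix $z$ as in the statement. On $G=\{\zeta:|\zeta|<4,\ \operatorname{Im}\zeta>y/2\}$ we have $u\le3\log(16/y)$. The harmonic measure at $z$ of $\partial\Delta_{2i}$, relative to $G\setminus\overline{\Delta}_{2i}$, is at least $cy$. The two-constants theorem completes the proof. ∎

If $S$ fits $\mu$, the signed measure $\alpha=\mu-e^Sm$ has total variation at most 2, and $\int S\,d\alpha=0$. The next result replaces $S$ in this equation by a function $S-\psi$ that is bounded above.

(2.4) PROPOSITION. *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, let $S\in\mathscr T_n$ fit $\mu$, and let $\theta$ be a real function on $\mathbf T$ with Lipschitz constant at most $n/L$. Then there is a continuous $\psi$ on $\mathbf T$ such that*

(a) *$\psi\ge\theta$ and $S-\psi\le L+3$;*

(b) *$\int_{\{\psi>\theta\}}e^\psi\,dm\le Ce^{-L/2}$;*

(c) *$|\int(S-\psi)\,d\alpha|\le CL^{-1/3}(1+Q)$, where $Q=\int|S-\psi|\,d|\alpha|$.*

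PROOF. Regard $S$ as an entire function, and put $a=L/n$ and $\varepsilon=L^{-1/2}$.

*Step 1: construction of $\psi$.* Let $k_0$ be the largest integer less than $\min_{\mathbf R}S$, and put $\theta_1=\max(\theta,k_0-L)$. For an integer $k>k_0$, the components of $\{x\in\mathbf R:S(x)>k\}$ are bounded intervals. Call such a component $J$ a *hill of level $k$* if $\max_JS\ge k+1$. There are finitely many hills modulo $2\pi$.

For each hill choose, periodically, a point $\xi_J$ at which $\max_JS$ is attained. Thus $S'(\xi_J)=0$. Define
$$\ell_J=e^{L/4}|J|,\qquad\Psi_J(z)=k-L-3\log\big(1+|z-\xi_J|/\ell_J\big),$$
$$\Psi(z)=\max\big(\theta_1(x),\ \max\nolimits_J\Psi_J(z)\big),$$
and let $\psi$ be the restriction of $\Psi$ to $\mathbf R$. The function $\Psi$ is bounded, periodic and Lipschitz.

Given $x\in\mathbf R$, let $k=\lfloor S(x)\rfloor-1$. Either $k\le k_0$, or $x$ lies in a hill of level $k$. In both cases $\psi(x)\ge k-L-1$, which proves (a).

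For either choice of $m$, an interval of length $\lambda|J|$ which contains $J$ has measure at most $C\lambda^2m(J)$. Hence $\int_{\mathbf R}e^{\Psi_J}dm\le Ce^{k-L/2}m(J)$. Now sum over the hills modulo $2\pi$, and use
$$\sum_ke^km\{S>k\}\le C\int e^Sdm=C,\qquad e^{k_0}m(\mathbf T)\le1.$$
This proves (b).

Call $J$ *active* if $\Psi(z_0)=\Psi_J(z_0)$ at some $z_0$ with $\ell_J+|z_0-\xi_J|<a$. Put
$$r(z)=\min\Big(a,\ \min_{J\text{ active}}\big(\ell_J+|z-\xi_J|\big)\Big).$$
Then $r$ is periodic, 1-Lipschitz and bounded away from zero. Also $r(z)\ge\min(a,|y|)$, and $|\nabla\Psi|\le3/r$ a.e.

*Step 2: Cauchy transforms.* Let $D(z)=\int_{\mathbf T}\frac12\cot\frac{z-s}2\,d\alpha(s)$. Then $D(\bar z)=\overline{D(z)}$. By (1.1),
$$D(z)=-i\sum_{k>n}e^{ikz}\int_{\mathbf T}e^{-iks}\,d\alpha(s)\qquad(y>0).\tag{2.5}$$
Hence $W=(S-\Psi)D$ tends to zero exponentially as $|y|\to\infty$. In the sense of distributions, $\bar\partial D=\pi\alpha$ and $\bar\partial W=\pi\omega$, where
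$$\omega=(S-\psi)\,\alpha-\pi^{-1}D\,\bar\partial\Psi\,dA.$$
Let $\Sigma=\mathbf T\times\mathbf R$ be a period strip, and put
$$X=\int_\Sigma\frac{|D|}{r}\,dA<\infty.$$
The decay of $W$ gives $\omega(\Sigma)=0$. Therefore $|\int(S-\psi)\,d\alpha|\le CX$, and (c) will follow from
$$X\le CL^{-1/3}(1+Q).\tag{2.6}$$

The periodic measure $\Omega=|\alpha|+|\omega|$ on $\mathbf C$ satisfies $\Omega(\Sigma)\le C(1+Q+X)$. By Weyl's lemma and Liouville's theorem, $W$ differs by a constant from $\int_\Sigma\frac12\cot\frac{z-\zeta}2\,d\omega(\zeta)$. Expanding the cotangent in partial fractions, we get for a.e. $z,z'$
$$W(z)-W(z')=\int_{\mathbf C}\Big(\frac1{z-\zeta}-\frac1{z'-\zeta}\Big)d\omega(\zeta).\tag{2.7}$$
The same formula holds for $D$ and $\alpha$. We shall measure the size of $\Omega$ near $z$ by
$$E(z,\rho)=\int_{\mathbf C}\frac{\rho^2}{\rho^2+|\zeta-z|^2}\,d\Omega(\zeta).$$

*Step 3: the regions $|y|\ge\varepsilon a$ and $|y|<\varepsilon r(z)$.* Let $\chi(t)=e^{-t}$ for $t\ge0$ and $\chi(t)=(1+t)^+$ for $t<0$. Its Fourier transform is integrable. For $y\ge1/n$, (2.5) and (1.1) show that $D(\cdot+iy)$ is a constant multiple of the image of $\alpha$ under the multiplier $e^{-ny}\chi(y(k-n))$. By Poisson summation,
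$$\int_{\mathbf T}|D(x+iy)|\,dx\le Ce^{-ny}.$$
Since $\varepsilon an=\sqrt L$, and $r\ge\varepsilon a$ when $|y|\ge\varepsilon a$, this region contributes at most $Ce^{-\sqrt L}$ to $X$.

Next let $B_z=B(z,r(z)/4)$. Averaging the Cauchy kernel over $B_z$ leaves it unchanged when its pole is outside $B_z$. Consequently
$$|D(z)|\le\operatorname{av}_{B_z}|D|+\int_{B_z\cap\mathbf R}\frac{d|\alpha|(s)}{|z-s|}.$$
Integrate this against $dA/r$ over $\{|y|<\varepsilon r(z)\}$, and reverse the order of integration. On $B_z$ the function $r$ is comparable to $r(z)$. So this region contributes at most $C\varepsilon X+C\varepsilon\log(1/\varepsilon)$.

*Step 4: $D$ is small above an active hill.* Write
$$M(\xi,\rho)=\max_{|\zeta-\xi|\le\rho}|S(\zeta)-S(\xi)|.$$
Let $J$ be an active hill of level $k$. Let $\xi=\xi_J$, $\rho\ge\ell_J$ and $M=M(\xi,\rho)$. We claim that $M\ge e^{L/2}$, and that
$$\rho|D(z)|\le C(\rho/y)^3M^{-cy/\rho}E(\xi,\rho)\qquad(|z-\xi|\le\rho,\ y>0).\tag{2.8}$$

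Translate and dilate so that $\xi=0$ and $\rho=1$, and multiply $D$ and $W$ by the original $\rho$. Then (2.7) keeps its form. Put $E=E(0,1)$ and $B=B(0,12)$, and define $w$ by $M(0,w)=1$.

Since $S$ varies by at least 1 on the closure of $J$, we have $w\le|J|\le e^{-L/4}$. Since $S'(0)=0$, the Schwarz lemma gives
$$M\ge w^{-2}\ge e^{L/2}.$$
In the new units the Lipschitz constant of $\theta_1$ is at most $1/a\le1/\ell_J\le1/w$.

We first show that
$$|\Psi(z)-S(0)|\le C\big(L+|z|/w+\log(24/|y|)\big)\qquad(z\in B).\tag{2.9}$$
For the lower bound, let $k'=\lfloor S(0)\rfloor-2$. If $k'\le k_0$, use $\Psi\ge k_0-L$. Otherwise $(-w,w)$ lies in a hill $J'$ of level $k'$, and
$$\Psi(z)\ge\Psi_{J'}(z)\ge k'-L-3\log(2+|z|/w).$$
For the upper bound, take $z_0$ as in the definition of an active hill. Every hill $J'$ satisfies
$$\Psi_{J'}(z)\le\Psi_{J'}(z_0)+3\log\big(1+|z-z_0|/|y|\big).$$
Here $\Psi_{J'}(z_0)\le\Psi_J(z_0)\le S(0)-3\log(1+|z_0|)$, because $\ell_J\le1$. Also $1+|z-z_0|/|y|\le24(1+|z_0|)/|y|$. Hence $\Psi_{J'}(z)\le S(0)+3\log(24/|y|)$. Finally, $|z_0|<a$ gives
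$$\theta_1(x)\le\Psi_J(z_0)+1+|z|/w\le S(0)+|z|/w.$$
This proves (2.9).

Let $\Delta\subset B$ be a disc of radius $t$. Average (2.7) over $z\in B$ and $z'\in\Delta$. The average of the absolute value of the kernel is at most $C/t$ when $|\zeta|\le24$, and at most $C|\zeta|^{-2}$ otherwise. Thus
$$\big|\operatorname{av}_B|W|-\operatorname{av}_\Delta|W|\big|\le CE/t,\qquad\big|\operatorname{av}_B|D|-\operatorname{av}_\Delta|D|\big|\le CE/t.\tag{2.10}$$

Put $U=E+\operatorname{av}_B|D|$, and take $\Delta=B(iw/2,w/4)$. By (2.10), $\operatorname{av}_\Delta|D|\le CU/w$. By (2.9), on $\Delta$ we have
$$|S-\Psi|\le C(L+\log(1/w))\le Cw^{-1/2}.$$
Using (2.10) again, we obtain
$$w^{3/2}\operatorname{av}_B|W|\le CU.$$

Let $v=\log^+(w^{3/2}|S-S(0)|)$. By (2.9), on $B$,
$$|D|e^v\le|D|+w^{3/2}|W|+w^{3/2}|\Psi-S(0)|\,|D|\le C\big(|D|+w^{3/2}|W|\big)/|y|.$$
The left side is subharmonic in the upper half-plane. Averaging it over $B(z,y/2)$ gives
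$$|D(z)|e^{v(z)}\le CUy^{-3}\qquad(|z|<8,\ y>0).$$
Moreover $\sup_{B(0,1)}v=\log(w^{3/2}M)\ge\frac14\log M$. Lemma (2.2), applied to $u=\log(|D|/CU)$, yields
$$|D(z)|\le CUy^{-3}M^{-cy}\qquad(|z|\le1,\ y>0).$$
Use this bound on $\Delta=B(i/2,1/4)$ in (2.10). It gives $U\le CUM^{-c}+CE$. Since $M\ge e^{L_0/2}$, we have $U\le CE$ when $L_0$ is large, and (2.8) follows.

*Step 5: the remaining region.* By symmetry it suffices to consider
$$F=\{z\in\mathbf C:\varepsilon r(z)\le y<\varepsilon a\}.$$
For $z\in F$ we have $r(z)<a$. So there is an active hill $J=J(z)$ with
$$y\le r(z)=\ell_J+|z-\xi_J|\le y/\varepsilon.$$
Define $\gamma(z)=y|D(z)|/E(z,y)$. If $\lambda\ge1/\varepsilon$, then $E(\xi_J,\lambda y)\le C\lambda^2E(z,y)$, and (2.8) with $\rho=\lambda y$ gives
$$\gamma(z)\le C\lambda^4M(\xi_J,\lambda y)^{-c/\lambda}.\tag{2.11}$$
The choice $\lambda=1/\varepsilon$ shows that $\gamma\le\gamma_0=CL^2e^{-c\sqrt L}\le1$.

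By Fubini's theorem and periodicity,
$$\int_{F\cap\Sigma}\frac{|D|}r\,dA\le\int_{F\cap\Sigma}\frac{\gamma(z)E(z,y)}{y^2}\,dA\le\Omega(\Sigma)\sup_{s\in\mathbf R}\int_F\frac{\gamma(z)}{|z-s|^2}\,dA.\tag{2.12}$$
The bound $\gamma\le\gamma_0$ is not enough here, because $F$ may contain arbitrarily many scales. We show that $S$ grows so rapidly across those scales that the integral remains small.

Take $s=0$, without loss of generality. For integers $p\ge0$ and $q$, let
$$F_{pq}=\{z\in F:2^q\le|z|<2^{q+1},\ 2^{-p-1}<y/|z|\le2^{-p}\}.$$
Then $\int_{F_{pq}}|z|^{-2}dA\le C2^{-p}$. Fix $p$, and let $q_1<q_2<\cdots$ be the finitely many $q$ for which $F_{pq}$ is not empty. Choose any points $z_j\in F_{pq_j}$, and put
$$\xi_j=\xi_{J(z_j)},\qquad R_j=2^{q_j+2}/\varepsilon,\qquad M_j=\max_{|\zeta|\le R_j}|S'(\zeta)|.$$
The hill $J(z_j)$ lies in $B(0,R_j)$ and has length at most $R_j$. Hence $R_1M_1\ge1$, and
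$$\log(R_jM_j)\ge(j-1)\log2.\tag{2.13}$$

If $2^p\ge8/\varepsilon$, more is true. Then $|\xi_j-z_j|\le|z_j|/8$, so the points $\xi_1,\xi_3,\xi_5,\dots$ are distinct. Thus $S'$ has at least $j/2$ zeros in $B(0,R_j)$. Since $R_{j+2}\ge4R_j$, each Blaschke factor of $B(0,R_{j+2})$ belonging to one of these zeros has modulus at most $1/2$ on $B(0,R_j)$. Division by these factors gives $M_{j+2}\ge2^{j/2}M_j$. Therefore
$$\log(R_jM_j)\ge cj^2-C\qquad(2^p\ge8/\varepsilon).\tag{2.14}$$

Let $\lambda=\lambda_p=24\cdot2^p/\varepsilon$. Then $\lambda\operatorname{Im}z_j\ge3R_j$, and Cauchy's estimate gives $M(\xi_j,\lambda\operatorname{Im}z_j)\ge R_jM_j$. By (2.11), (2.13) and (2.14), on $F_{pq_j}$ we have
$$\gamma\le C\lambda^4e^{-cj/\lambda}\ \text{ for all }p,\qquad\gamma\le C\lambda^4e^{-cj^2/\lambda}\ \text{ if }2^p\ge8/\varepsilon.$$
Write $\gamma\le\gamma_0^{1/2}\min(1,\gamma^{1/2})$ and sum over $j$, then over $p$:
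$$\int_F\frac{\gamma}{|z|^2}\,dA\le C\gamma_0^{1/2}\Big[\sum_{2^p<8/\varepsilon}2^{-p}\lambda_p\log\lambda_p+\sum_{p\ge0}2^{-p}(\lambda_p\log\lambda_p)^{1/2}\Big]\le C\gamma_0^{1/2}\varepsilon^{-2}.$$
This is at most $1/L$ when $L_0$ is large. Combining (2.12) with Step 3, we get
$$X\le Ce^{-\sqrt L}+C\varepsilon X+C\varepsilon\log(1/\varepsilon)+CL^{-1}(1+Q+X).$$
Since $X$ is finite and $\varepsilon=L^{-1/2}$, this implies (2.6). ∎

**3. Strong consistency.** We first deduce that the maximum entropy density is stable under perturbations which are small in $d_n$. The use of a bounded substitute for the log-likelihood ratio is in the spirit of [1], and the use of $d_n$ follows [8]. Here both serve only in the proof; the estimator is not modified.

(3.1) LEMMA. *Let $S\in\mathscr T_n$ fit $\mu$, and let $0<\delta\le1$. Suppose $\theta$ has Lipschitz constant at most $\delta n$, and $d_n(\mu,e^\theta m)\le\delta$. Then*
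$$\int|e^S-e^\theta|\,dm\le C\delta^{1/8}.$$

PROOF. Since $|\int e^\theta dm-1|\le\delta$, we may assume that $\delta$ is small. Apply (2.4) with $L=\delta^{-3/4}$. Let $\eta=C\delta^{1/4}\le\frac14$ be the factor in (c), and put
$$\varphi=S-\psi,\qquad s=S-\theta,\qquad t=\max(-1,\min(s,L+3)).$$
By (a), $\varphi\le t$. The function $G(u)=u+\eta|u|$ is increasing, so (c) gives
$$\int(\varphi-\eta|\varphi|)e^S\,dm\le\int G(t)\,d\mu+\eta.$$

Replace $\theta$ in the definition of $t$ by a step function, constant on $n$ equal arcs. This can be done so that $G(t)$ changes by at most $C\delta$. The new function has oscillation at most $CL$, and it is monotone on each of at most $3n$ arcs covering $\mathbf T$. Integrating over its level sets shows that $\mu$ may be replaced by $e^\theta m$ at a cost of $CL\delta$. Thus
$$\int\big[(\varphi-\eta|\varphi|)e^S-G(t)e^\theta\big]\,dm\le C\delta^{1/4}.\tag{3.2}$$

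Let $b=((1-e^s)^+)^2$. On $\{\psi=\theta\}$ we have $\varphi=s\le L+3$, and
$$(s-\eta|s|)e^s-G(t)\ge\tfrac12b-4\eta.$$
For $s<-1$ this follows from $se^s\ge-1/e$. For $|s|\le1$ it follows from $s(e^s-1)\ge b$. For $s>1$ the left side is positive.

On $\{\psi>\theta\}$, the integrand in (3.2) is at least $-CLe^\psi$, because $e^S=e^\varphi e^\psi$. Also $be^\theta\le e^\psi$ there. By (b), this set produces an error of at most $CLe^{-L/2}$.

It follows that $\int be^\theta dm\le C\delta^{1/4}$. By the Cauchy–Schwarz inequality, $\int(e^\theta-e^S)^+dm\le C\delta^{1/8}$. The masses of $e^\theta$ and $e^S$ differ by at most $\delta$, and the lemma follows. ∎

Let $f_h$ be the convolution of $f$ with the Poisson kernel $(2\pi)^{-1}\sinh h/(\cosh h-\cos x)$. Then $|(\log f_h)'|\le1/h$, and $\|f_h-f\|_1\to0$ as $h\to0$.

(3.3) THEOREM. *Let $f$ be any density on $\mathbf T$.*

(i) *There is an absolute constant $C$ such that, a.s., for all $1\le\nu<N$ and all $h>0$,*
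$$\|f_N^*-f\|_1\le C\Big(\|f_h-f\|_1+\frac1{\nu h}+d_\nu(\mu_N,f)\Big)^{1/8}.$$

(ii) *If $\nu_N\to\infty$ and $\nu_N/N\to0$ a.s., where $\nu_N$ may depend on the sample, then $\|f_N^*-f\|_1\to0$ a.s.*

(iii) *Conversely, let $\nu_N<N$ be nonrandom, and suppose $\|f_N^*-f\|_1\to0$ in probability. Then $\nu_N/N\to0$. Moreover $\nu_N\to\infty$, unless $\log f$ agrees a.e. with a trigonometric polynomial.*

PROOF. Let $\delta$ be the expression in parentheses in (i). If $\delta>1$ the bound is trivial. Otherwise apply (3.1) with $\theta=\log f_h$, and use the triangle inequality.

Unions of $n$ intervals form a class of Vapnik–Chervonenkis dimension $O(n)$. Hence $\mathbf Ed_n(\mu_N,f)\le C(n/N)^{1/2}$, and by the bounded differences inequality
$$\mathbf P\big[d_n(\mu_N,f)>C(n/N)^{1/2}+t\big]\le e^{-2Nt^2};$$
see [8], Chapters 2–4. Take $n=\lceil\kappa N\rceil$, use the Borel–Cantelli lemma, and let $\kappa\downarrow0$. Since $d_n$ increases with $n$, we obtain
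$$d_{\nu_N}(\mu_N,f)\to0\quad\text{a.s. whenever }\nu_N/N\to0\text{ a.s.}\tag{3.4}$$
Now (ii) follows from (i), on letting $N\to\infty$ and then $h\to0$.

For (iii), suppose $\nu=\nu_N\ge\kappa N$ along a subsequence, with $\kappa>0$. By (1.3),
$$\|\tilde f_N-f\|_1\le\|f_N^*-f\|_1+\|K_\nu*f-f\|_1.$$
So $\mathbf E\|\tilde f_N-f\|_1\to0$ along the subsequence.

Let $x$ be a Lebesgue point with $f(x)>0$. Consider the event that no observation lies within $1/\nu$ of $x$. Its probability has lower limit at least $e^{-2f(x)/\kappa}$. On $[-1/\nu,1/\nu]$ we have $K_\nu\ge c\nu$, and $K_\nu*f(x)\to f(x)$. Therefore the conditional mean of $\tilde f_N(x)$, given this event, has upper limit less than $f(x)$. Thus $\liminf\mathbf E|\tilde f_N(x)-f(x)|>0$ for a.e. $x$ with $f(x)>0$. This contradicts Fatou's lemma.

Finally, suppose $\nu_N=n$ along a subsequence. The minimizer defining $S$ depends continuously on the moments. So $f_N^*\to e^{S_0}$ a.s. along that subsequence, where $S_0\in\mathscr T_n$ fits $f\,dx$. Hence $f=e^{S_0}$ a.e. ∎

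Taking $\mu=f\,dx$ in (3.1) gives an analogue of Fejér's theorem.

(3.5) COROLLARY. *For every density $f$ on $\mathbf T$, the maximum entropy density having the Fourier coefficients of $f$ up to order $n$ converges to $f$ in $L_1$ as $n\to\infty$.*

We make no claim that the exponent $1/8$ is best possible. For smooth positive densities a much simpler argument, based on the entropy comparison used in [2] and [3], gives the usual optimal rate. We record it because it holds almost surely and for every order of smoothness. For Lipschitz densities it gives $N^{-1/3}$.

(3.6) PROPOSITION. *Suppose $f>0$ belongs to the Hölder class $C^\beta(\mathbf T)$, $\beta>0$, and $\nu_N$ is nonrandom and of exact order $N^{1/(2\beta+1)}$. Then $\|f_N^*-f\|_1=O(N^{-\beta/(2\beta+1)})$ a.s.*

PROOF. By Jackson's theorem there is a density $p$ with $\log p\in\mathscr T_\nu$ and $\|p-f\|_\infty=O(\nu^{-\beta})$. Let $V_\nu$ be the de la Vallée Poussin kernel, which reproduces $\mathscr T_\nu$, and put $e_N=V_\nu*(\mu_N-f)$.

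Bernstein's exponential inequality, applied on a grid of $O(\nu)$ points, gives $\|e_N\|_\infty\to0$ a.s. Also $\mathbf E\|e_N\|_2^2=O(\nu/N)$. The functions $V_\nu*u$ with $\|u\|_2\le1$ have bounded variances under $f$ and supremum norms $O(\nu^{1/2})$. Talagrand's inequality [5] therefore gives $\|e_N\|_2^2=O(\nu/N)$ a.s.

For large $N$, then, $g=f+e_N$ is a density with the same Fourier coefficients as $f_N^*$ up to order $\nu$. By maximality of the entropy,
$$\int f_N^*\log\frac{f_N^*}p\le\int g\log\frac gp\le\int\frac{(g-p)^2}p=O\Big(\nu^{-2\beta}+\frac\nu N\Big).$$
Pinsker's inequality completes the proof. ∎

**4. The estimator $f_N^\flat$.** Winter's estimator for densities of unrestricted support uses all $N$ observations, and he remarks at the end of [13] that it does not seem to admit a short form. We now give an estimator on the line which is determined by a few sample averages.

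Let $f$ be a density on $\mathbf R$. Let $I=I_N$ be a compact interval, possibly depending on the sample, which contains more than $\nu$ observations. Let $\mu_I$ be the empirical distribution of those observations. Define $f_N^\flat$ to be the maximum entropy density on $I$ having the first $\nu$ power moments of $\mu_I$, and put $f_N^\flat=0$ off $I$. On $I$ it is the exponential of an algebraic polynomial of degree at most $\nu$; its existence is part of the proof below.

(4.1) THEOREM. *Let $f$ be any density on $\mathbf R$, and let $\nu_N$ and $I_N$ be possibly random. If, almost surely,*
$$\nu_N/N\to0,\qquad|I_N|/\nu_N\to0,\qquad\int_{I_N}f\to1,$$
*then $f_N^\flat$ is a.s. defined for all large $N$, and $\|f_N^\flat-f\|_1\to0$ a.s.*

PROOF. Since $\mu_N(I_N)\to1$, the interval eventually contains more than $\nu$ observations. Let $x_0$ be its midpoint, and write $x(u)=x_0+\frac12|I|\cos u$. Let $\mu$ be the even measure on $\mathbf T$ whose image is $\mu_I$, and take $dm=|\sin u|\,du$.

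The polynomial $S\in\mathscr T_\nu$ that fits $\mu$ is even, by uniqueness. It is therefore an algebraic polynomial in $x(u)$, and
$$e^{S(u)}=\tfrac14|I|\,f_N^\flat(x(u)).$$

Let $f_h$ now be the convolution of $f$ with the Cauchy density of scale $h$. Again $|(\log f_h)'|\le1/h$. The function $\theta(u)=\log(\frac14|I|f_h(x(u)))$ thus has Lipschitz constant at most $|I|/(2h)$. Also
$$d_\nu(\mu,e^\theta m)\le d_{\nu+1}(\mu_N,f)+\|f_h-f\|_1+1-\mu_N(I).$$
The change of variable preserves $L_1$ distances. By (3.1) and (3.4), which holds on $\mathbf R$ as well,
$$\limsup_{N\to\infty}\int_{I_N}|f_N^\flat-f_h|\le C\|f_h-f\|_1^{1/8}\quad\text{a.s.}$$
Let $h\to0$ along a sequence, and use $\int_{I_N}f\to1$. ∎

If $f$ vanishes off a known interval $I$, take $I_N=I$. The polynomial exponential family estimator of [2] and [6] is then strongly consistent for every such $f$, provided $\nu\to\infty$ and $\nu/N\to0$. The same proof with $f\,dx$ in place of $\mu_I$ shows that the maximum entropy solutions of the Hausdorff moment problem converge in $L_1$ to every density, whether or not its entropy is finite.

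If nothing is known about $f$, take nonrandom $\nu\to\infty$ with $\nu/N\to0$, and $I_N=[-\nu^{1/2},\nu^{1/2}]$. Then $f_N^\flat$ is a density, is strongly consistent in $L_1$ for every $f$, and is a function of $\nu+1$ sample averages.

One may also let $I_N$ be the interval between the smallest and the largest observation. The estimator is then affine equivariant and reproduces the ordinary sample moments. If $\mathbf E|X_1|^s<\infty$ for some $s>1$, then $|I_N|=o(N^{1/s})$ a.s. So (4.1) applies with $\nu_N=\lfloor N^{1/s}\rfloor$, even though the higher population moments need not exist.
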